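# Polynomial iISS and parametric resonance for Timoshenko equations with infinite history memory and a time-dependent axial load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how regular a small time-dependent axial load must be for a clamped Timoshenko beam with infinite history memory to remain stable. The threshold is three derivatives, whether or not the unloaded beam has equal wave speeds. Under every load that is small in $C^3$, the beam is polynomially integral input-to-state stable (PiISS). For $1\le\alpha<3$, loads of arbitrarily small $C^\alpha$ norm $\delta$ cause exponential growth. The worst growth rate has exact order $\delta^{2\alpha/(3-\alpha)}$ for equal speeds and $\delta^{2/(3-\alpha)}$ otherwise. A load that tends to zero in $C^\alpha$ can still produce unbounded solutions, even when the unloaded beam is exponentially stable. The proofs use a frequency-filtered Lyapunov functional and an indefinite functional built on an explicit approximate mode.

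## 1 Introduction

### 1.1 Brief review of stability theory for Timoshenko equations

The displacement $\phi$ and rotation angle $\psi$ of a Timoshenko beam with a viscoelastic bending moment satisfy
$$
\begin{aligned}
&\rho_1\phi_{tt}-k(\phi_x+\psi)_x=f,\\
&\rho_2\psi_{tt}-b\psi_{xx}+\int_0^\infty g(s)\psi_{xx}(t-s)\,ds+k(\phi_x+\psi)=h,
\end{aligned}\tag{1.1}
$$
where $\rho_1,\rho_2,k,b>0$, $g$ is the relaxation function, and $f,h$ are disturbances. Only the second equation is damped, so the behavior depends on whether the squared wave speeds $k/\rho_1$ and $b/\rho_2$ agree.

This dependence was established in [1] for finite memory. For infinite memory and exponentially decaying kernels, the energy decays exponentially at equal speeds, and polynomially for regular data otherwise [11]; see [10] for weaker assumptions. The kernels that give exponential stability at equal speeds are characterized in [3].

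### 1.2 Input-to-state stability and time-dependent coefficients

Wakaiki [15] introduced PiISS for abstract systems, measuring the initial state in the graph norm. Guo and Zheng [6] obtained a PiISS estimate for (1.1) without the graph norm, assuming equal speeds. Their disturbances are additive and leave that equality intact. An axial force, however, changes one of the two speeds. This leads to our question: *which small time-dependent axial forces can the memory withstand?*

Parametric resonance of Timoshenko beams is classical in mechanics. See [7] for hinged beams under harmonic loads and [12] for viscously damped beams under random loads. We know of no regularity threshold for the partially damped system (1.1).

The closest analytical results concern scalar wave equations with time-dependent speed, beginning with Colombini, De Giorgi and Spagnolo [2]; see [5] for a recent account. For $u''+A^\varsigma u'+c(t)Au=0$ with $0<\varsigma<1/2$, Ghisi and Gobbino [4] showed that the competition between resonance and damping makes $1-2\varsigma$ the critical Hölder exponent of $c$ for well-posedness in the energy space.

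Our exponent is formally their value at $\varsigma=-1$. Here, however, the problem is well posed on both sides of the threshold, and no damping of negative order appears in the equations. At equal speeds, it is the load itself that weakens the damping.

### 1.3 Challenges and contributions of the present paper

There are three difficulties.

- A nonzero mismatch of speeds makes the damping of high shear modes arbitrarily weak. The work of the load therefore cannot be absorbed by a Lyapunov functional of the unloaded beam.
- The mismatch may vanish or change sign, so the estimates must be uniform in it.
- With clamped ends, the system does not decouple into Fourier modes.

The contributions are as follows.

- We prove PiISS under a condition on the load that is sharp up to a constant. Equal speeds are not required.
- We give explicit destabilizing sinusoidal loads and determine the order of the worst growth rate in $C^\alpha$, $1\le\alpha<3$.
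- We construct a load that tends to zero and makes generic solutions unbounded.

### 1.4 Organization of the paper

Section 2 states the results and Section 3 treats well-posedness. Section 4 constructs auxiliary functionals. Sections 5 and 6 prove stability and instability, respectively, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L^2(0,1)$, and $A=-\partial_x^2$ with domain $H^2\cap H_0^1$. Set $\|z\|_\varepsilon^2=\|z\|^2+\varepsilon^2\|z_x\|^2$. The space $L_g^2$ consists of the $H_0^1$-valued functions with $\|\eta\|_g^2=\int_0^\infty g\|\eta_x\|^2ds<\infty$.

The norm of $C^\alpha=C^\alpha[0,\infty)$ is the sum of the sup norms of the derivatives of orders $0,\dots,\lfloor\alpha\rfloor$, plus the Hölder seminorm of the last one if $\alpha\notin\mathbb N$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the unloaded beam and, where it occurs, on $\alpha$.

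## 2 Problem formulation and main results

### 2.1 Problem formulation

An axial tension $P(t)$ changes the first equation of (1.1) into
$$\rho_1\phi_{tt}-k(\phi_x+\psi)_x-P(t)\phi_{xx}=f.$$
We impose $\phi=\psi=0$ at $x=0,1$. By a choice of units, $b=\rho_2=1$. Rename $\sqrt{\rho_1}\phi$ as $\phi$ and $f/\sqrt{\rho_1}$ as $f$, and put
$$a_0=k/\rho_1,\qquad \kappa=\sqrt{ka_0},\qquad p=P/\rho_1,\qquad a(t)=a_0+p(t).$$
The unloaded beam has equal speeds exactly when $a_0=1$. With $\eta^t(s)=\psi(t)-\psi(t-s)$, the system becomes
$$
\begin{aligned}
&\phi_{tt}-a(t)\phi_{xx}=\kappa\psi_x+f,\\
&\psi_{tt}-\sigma_x+k\psi+\kappa\phi_x=h,\qquad \sigma=\hat b\psi_x+\int_0^\infty g\eta_x\,ds,\\
&\eta_t+\eta_s=\psi_t,
\end{aligned}\tag{2.1}
$$
where $\hat b=1-g_0$ and $g_0=\int_0^\infty g$. The state $X=(\phi,\phi_t,\psi,\psi_t,\eta)$ lies in $\mathcal H=H_0^1\times L^2\times H_0^1\times L^2\times L_g^2$, with
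$$\|X\|_{\mathcal H}^2=\|\phi_x\|^2+\|\phi_t\|^2+\|\psi_x\|^2+\|\psi_t\|^2+\|\eta\|_g^2 .$$

**Assumption 1.** $g\in C^1[0,\infty)$, $g>0$, $g'<0$ a.e., $g_0<1$, and $G_0=\int_0^\infty g^2/|g'|\,ds<\infty$.

**Assumption 2.** $\|p\|_{C^1}\le\delta_*$, where the small constant $\delta_*\in(0,1)$ is fixed in Sections 3 and 4.

**Remark 2.1.** The Tolksdorf condition of [6] gives $|g'|\ge cg^{\delta_1}$ and $g^{2-\delta_1}\in L^1$ [6, Lemma 4.1], so it implies Assumption 1. Also, the Cauchy–Schwarz inequality and $\int_0^Ts^2|g'|\le2\int_0^Tsg$ give $\int_0^\infty sg\,ds\le2G_0$.

### 2.2 Main results

Write (2.1) as $X'=\mathcal A(t)X+(0,f,0,h,0)$, $X(0)=X_0$. The common domain $D(\mathcal A)$ and the evolution operators $U(t,s)$ are described in Section 3. As in [6], we measure the initial history by
$$m_0=\operatorname*{ess\,sup}_{s>0}\|\psi_x(-s)\|\in[0,\infty].$$

**Definition 1.** The growth rate of a load, and the worst growth rate in a Hölder ball, are
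$$\lambda(p)=\limsup_{t\to\infty}\frac{\log\|U(t,0)\|}{t},\qquad \Lambda_\alpha(\delta)=\sup\{\lambda(p):\|p\|_{C^\alpha}\le\delta\}.$$

**Theorem 1.** *There exist $\delta_0,C>0$ with the following property. Let $p\in C^3$ and $\varepsilon=\sup_t|a(t)-1|$, and suppose that*
$$\|p\|_\infty+\|p'\|_\infty+\varepsilon^2\|p'''\|_\infty\le\delta_0.\tag{2.2}$$
*Then $\|U(t,s)\|\le C$ for $t\ge s\ge0$, and $U(t,0)X_0\to0$ for every $X_0\in\mathcal H$. For $X_0\in D(\mathcal A)$, $f\in L^2_{\rm loc}(H_0^1)$ and $h\in L^2_{\rm loc}(L^2)$, the PiISS estimate*
$$
\begin{aligned}
\|X(t)\|_{\mathcal H}\le{}&C\big(\|X_0\|_{\mathcal H}+m_0+\varepsilon\|\mathcal A(0)X_0\|_{\mathcal H}\big)(1+t)^{-1/2}\\
&+C\Big(\int_0^t\|f\|_\varepsilon^2\Big)^{1/2}+C\Big(\int_0^t\|h\|^2\Big)^{1/2}
\end{aligned}\tag{2.3}
$$
*holds. For $f\in L^1_{\rm loc}(L^2)$, it holds with $C\int_0^t\|f\|$ in place of the term containing $f$.*

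In particular, Theorem 1 covers every load that is small in $C^3$. For the converse, let $X_n=(0,\sin n\pi x,0,0,0)$ for $n\ge1$.

**Theorem 2.** *There exist $r_*,c>0$ with the following property. Let $|p_0|\le r_*$, $a_1=a_0+p_0$, $\chi=a_1-1\ne0$ and $\nu=n\pi$, and suppose that*
$$\frac1{r_*\chi^2\nu^2}\le r\le r_*.\tag{2.4}$$
*Then, for the load*
$$p(t)=p_0-\frac{4r\omega}{\nu^2}\sin2\omega t,\qquad \omega=\Big(a_1\nu^2+\frac{\kappa^2}{\chi}\Big)^{1/2},\tag{2.5}$$
*we have $\|U(t,0)X_0\|_{\mathcal H}\ge ce^{rt/2}$ for all $t\ge0$ whenever $\|X_0-X_n\|_{\mathcal H}\le r_*$.*

**Theorem 3.** *Let $1\le\alpha<3$. For all sufficiently small $\delta>0$,*
$$\Lambda_\alpha(\delta)\asymp\Big(\delta\,\big(|a_0-1|+\delta\big)^{\alpha-1}\Big)^{\frac2{3-\alpha}}.$$

**Theorem 4.** *Let $1\le\alpha<3$ and $\delta>0$. There is a smooth load with $\|p\|_{C^\alpha}\le\delta$ and $\|p(T+\cdot)\|_{C^\alpha}\to0$ as $T\to\infty$, such that $U(\cdot,0)X_0$ is unbounded for a dense $G_\delta$ set of $X_0\in\mathcal H$.*

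**Remark 2.2.** Condition (2.2) is sharp up to the size of the constant. Fix a small $p_0$, take the least $r$ allowed by (2.4), and let $n\to\infty$. These loads are destabilizing, although $\varepsilon^2\|p'''\|_\infty\le C$ and $\|p-p_0\|_{C^\alpha}=O(n^{\alpha-3})$, the latter with a constant depending on $p_0$. When $a_0=1$, each of the two summands of $p$ in (2.5) satisfies (2.2) on its own, while their sum is destabilizing.

**Remark 2.3.** For $\varepsilon=0$, estimate (2.3) uses the same norms as [6], which obtains a larger decay exponent under its stronger assumption on $g$. For $\varepsilon>0$, it is a graph-norm estimate as in [15]. The factor $\varepsilon t^{-1/2}$ is optimal already for constant loads (Remark 6.1).

## 3 Well-posedness analysis

Let $D(\mathcal A)$ consist of the states with $\phi\in H^2$, $\phi_t,\psi_t\in H_0^1$, $\sigma\in H^1$, $\eta_s\in L_g^2$ and $\eta(0)=0$. Define
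$$2E=\|\phi_t\|^2+\|\psi_t\|^2+\|\sqrt{a_0}\phi_x+\sqrt k\psi\|^2+p\|\phi_x\|^2+\hat b\|\psi_x\|^2+\|\eta\|_g^2$$
and $D_g=\frac12\int_0^\infty|g'|\|\eta_x\|^2ds$. For small $\delta_*$, we have $E\asymp\|X\|_{\mathcal H}^2$ and $a_0/2\le a\le2a_0$.

**Proposition 1.** *System (2.1) has an evolution family with $\|U(t,s)\|\le Ce^{C(t-s)}$. If $X_0\in D(\mathcal A)$ and $f,h$ are continuously differentiable in $L^2$, then the mild solution is strong, that is, continuous in $D(\mathcal A)$ and continuously differentiable in $\mathcal H$. It satisfies*
$$E'=\tfrac12a'\|\phi_x\|^2-D_g+\langle f,\phi_t\rangle+\langle h,\psi_t\rangle.\tag{3.1}$$
*If also $f=h=0$, then $X'$ is the mild solution with initial state $\mathcal A(0)X_0$ and disturbances $(a'\phi_{xx},0)$.*

*Proof.* The unloaded operator $\mathcal A_0$ generates a contraction semigroup in the energy norm. See [6, Proposition 1], whose proof needs neither equal speeds nor a differential inequality beyond $g'\le0$.

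Integration by parts shows that $\mathcal A(t)$ is dissipative in the norm $|\cdot|_t=\sqrt{2E}$ with $p(t)$ frozen. Since $\mathcal A(t)-\mathcal A_0:D(\mathcal A)\to\mathcal H$ has norm $O(\delta_*)$, the operator $I-\mathcal A(t)$ is onto. Thus $\mathcal A(t)$ generates a contraction semigroup for $|\cdot|_t$. As $|X|_t\le e^{C|t-s|}|X|_s$, the family is stable in the sense of Kato [8].

A stable, strongly continuously differentiable family with constant domain has an evolution family, and has strong solutions for the stated data [13, Chapter 5, Theorems 4.8 and 5.3]. Differentiating $E$ gives (3.1), and hence the bound on $U$.

Finally, $\tau^{-1}(X(t+\tau)-X(t))$ solves (2.1) with first disturbance $\tau^{-1}(a(t+\tau)-a(t))\phi_{xx}(t+\tau)$. Letting $\tau\downarrow0$ proves the last assertion. $\square$

We compute with strong solutions below. By (3.1), approximation of the data also gives convergence of $D_g$ in $L^1_{\rm loc}$. The resulting inequalities therefore hold in integrated form for mild solutions with $f,h\in L^2_{\rm loc}(L^2)$.

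## 4 Construction of auxiliary functionals

Fix any $\varepsilon$ with $\sup|a-1|\le\varepsilon\le\varepsilon_1:=|a_0-1|+1$. All constants are independent of $\varepsilon$. Define
$$R=(I+\varepsilon^2A)^{-1},\qquad Q=I-R=\varepsilon^2AR,\qquad v=R\phi,$$
$$W_1=\langle\phi_t,v_t\rangle=\|v_t\|_\varepsilon^2,\qquad W_2=\langle\phi_x,v_x\rangle=\|v_x\|_\varepsilon^2,\qquad W=W_1+W_2.$$
Thus $W$ weights the energy of the $j$th mode of $\phi$ by $(1+\varepsilon^2j^2\pi^2)^{-1}$. Put
$$\mathcal D=D_g+\|\psi_t\|^2+\|\psi_x\|^2+W,\qquad \mathcal F=\|R^{1/2}f\|^2+\|h\|^2,$$
and $S=\mathcal D+\mathcal F$, $S_0=S-W$.

Let $\xi=\int_0^\infty g\eta\,ds$ and $\hat\xi=\int_0^\infty g'\eta\,ds$, and set
$$\theta=6x(1-x),\qquad q=x(1-x)(1-2x),\qquad B=q\partial_x+\tfrac12q'.$$
Note that $\theta+q'=1$ and $q'''=12$. The auxiliary functionals are
$$
\begin{aligned}
I_1&=\langle\psi_t,\psi\rangle+\frac\kappa{a_0}\langle\phi_t,A^{-1}\psi_x\rangle,\qquad I_2=-\langle\psi_t,\xi\rangle,\qquad K=-\langle\phi_t,v\rangle,\\
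J&=\frac1\kappa\big(\langle\psi_t,\theta v_x\rangle+\langle\sigma,\theta v_t\rangle\big)+\frac1{2a_0}\big(\langle\phi_t,Bv\rangle+\langle v_t,B\phi\rangle\big).
\end{aligned}
$$
Each is $O(\|X\|_{\mathcal H}^2)$. The functionals $I_1,I_2$ are those of [1, 10, 6]. The functionals $J,K$ modify the remaining multipliers of those papers by means of the filter $R$ and the pair $\theta,q$, which removes all boundary terms.

**Lemma 4.1.** *We have*
$$\|\xi_x\|^2+\|\hat\xi_x\|^2\le CD_g,\qquad \xi_t=g_0\psi_t+\hat\xi,\qquad \sigma_t=\psi_{xt}+\hat\xi_x,\tag{4.1}$$
$$\|\phi\|^2+\|A^{-1/2}\phi_t\|^2\le CW,\qquad \|A^{-1/2}f\|^2\le C\mathcal F,\qquad \langle Q\phi,\phi\rangle=\varepsilon^2W_2,\tag{4.2}$$
$$|\langle z,\phi_x\rangle|\le\|z\|_\varepsilon W_2^{1/2}\qquad\text{for all }z\in H^1.\tag{4.3}$$

*Proof.* By Cauchy–Schwarz, $\|\xi_x\|^2\le2G_0D_g$ and $\|\hat\xi_x\|^2\le2g(0)D_g$. Integrating the equation for $\eta$ against $g$ gives the identities in (4.1). The definition of $Q$ and the inequality $A^{-1}\le(\pi^{-2}+\varepsilon_1^2)R$ give (4.2). Since $\varepsilon^2v_{xx}=v-\phi\in H_0^1$, we have $\langle z,\phi_x\rangle=\langle z,v_x\rangle+\varepsilon^2\langle z_x,v_{xx}\rangle$, which gives (4.3). $\square$

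**Lemma 4.2.** *We have*
$$
\begin{aligned}
I_1'&\le-\hat b\|\psi_x\|^2+C(D_g+\|\psi_t\|^2+\mathcal F)^{1/2}S^{1/2}+C|p|S,\\
I_2'&\le-g_0\|\psi_t\|^2+CD_g^{1/2}S^{1/2}.
\end{aligned}
$$

*Proof.* Using (2.1) and $\kappa^2=ka_0$, we obtain
$$
\begin{aligned}
I_1'={}&\|\psi_t\|^2-\hat b\|\psi_x\|^2-\langle\xi_x,\psi_x\rangle-k\big(\|\psi\|^2-\|A^{-1/2}\psi_x\|^2\big)+\langle h,\psi\rangle\\
&+\frac\kappa{a_0}\big(\langle f,A^{-1}\psi_x\rangle+\langle\phi_t,A^{-1}\psi_{xt}\rangle-p\langle\phi,\psi_x\rangle\big),\\
I_2'={}&-g_0\|\psi_t\|^2-\langle\psi_t,\hat\xi\rangle+\langle\sigma-\kappa\phi,\xi_x\rangle+\langle k\psi-h,\xi\rangle.
\end{aligned}
$$
Apply Lemma 4.1 and $\|A^{-1/2}z_x\|\le\|z\|$. $\square$

**Lemma 4.3.** *We have*
$$J'\le-\tfrac23W_2+C(S_0S)^{1/2}+C|p|S,\qquad K'\le-W_1+2a_0W_2+C(S_0S)^{1/2}.$$

*Proof.* Let $F=\kappa\psi_x+f$. Then $v_{tt}=av_{xx}+RF$ and $\|RF\|_\varepsilon=\|R^{1/2}F\|\le CS_0^{1/2}$. By (4.1), the derivative of the first bracket in $J$ equals
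$$
\begin{aligned}
&-\kappa\langle\theta\phi_x,v_x\rangle+(a-1)\langle\theta\sigma,v_{xx}\rangle-\langle\theta'\sigma,v_x\rangle-\langle\theta'\psi_t,v_t\rangle\\
&\qquad+\langle h-k\psi,\theta v_x\rangle+\langle\hat\xi_x,\theta v_t\rangle+\langle\theta\sigma,RF\rangle.
\end{aligned}
$$
Since $|a-1|\,\|v_{xx}\|\le\varepsilon\|v_{xx}\|\le W_2^{1/2}$, every term except the first is $O((S_0S)^{1/2})$.

The operator $B$ is skew-symmetric, and $\langle Az,Bz\rangle=\langle q'z_x,z_x\rangle-3\|z\|^2$ for $z\in H^2\cap H_0^1$. By polarization, the derivative of the second bracket is
$$-2a\big(\langle q'\phi_x,v_x\rangle-3\langle\phi,v\rangle\big)+\langle F,Bv\rangle+\langle RF,B\phi\rangle.$$
As $Bv\in H_0^1$, we have $|\langle F,Bv\rangle|\le\|R^{1/2}F\|\|Bv\|_\varepsilon\le C(S_0S)^{1/2}$. The last term has the same bound, by (4.2) and by (4.3) with $z=qRF$. By (4.3) with $z=q'v_x$, replacing $a$ by $a_0$ costs $O(|p|W_2)$.

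Since $\theta+q'=1$, the principal part of $J'$ is
$$-W_2+3\langle\phi,v\rangle\le-(1-3\pi^{-2})W_2\le-\tfrac23W_2.$$
Finally, $K'=-W_1+aW_2-\langle F,v\rangle$, which gives the second bound. $\square$

**Lemma 4.4.** *For small $\delta_*$, a fixed linear combination $M$ of $I_1,I_2,J,K$ satisfies*
$$|M|\le C\|X\|_{\mathcal H}^2,\qquad M'\le-\mathcal D+C_0(D_g+\mathcal F).$$

*Proof.* Lemma 4.3 and Young's inequality give
$$\big(J+K/(4a_0)\big)'\le-c_1S+CS_0+C|p|S.$$
Adding a large multiple of $I_1$ removes $\|\psi_x\|^2$ from the positive terms and leaves the bound $-\frac12c_1S+C(D_g+\|\psi_t\|^2+\mathcal F)+C|p|S$. Adding a large multiple of $I_2$ then leaves $-\frac14c_1S+C(D_g+\mathcal F)+C|p|S$. Take $C\delta_*\le c_1/8$ and rescale. $\square$

## 5 iISS assessment

### 5.1 Construction of the Lyapunov functional

Let $Y=\frac12\int_0^\infty g(s)\|\psi_x(t-s)\|^2ds$. For scalar functions $u\in C^1$, $\beta\in C^2$ and a constant $\mu>0$, define
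$$L=uE-(u-1)Y+\mu M-\beta\langle Q\phi,\phi_t\rangle+\tfrac12\beta'\langle Q\phi,\phi\rangle.$$
The last two terms are the classical corrections to the adiabatic invariant of an oscillator [9]; compare [14]. Here they act only on high frequencies. The term containing $Y$ prevents $u'$ from multiplying the history energy, which $D_g$ does not control.

Write $[\beta]=\|\beta\|_\infty+\varepsilon\|\beta'\|_\infty+\varepsilon^2\|\beta''\|_\infty$. Landau's inequality $\|\beta'\|_\infty^2\le4\|\beta\|_\infty\|\beta''\|_\infty$ gives
$$[\beta]\le2\big(\|\beta\|_\infty+\varepsilon^2\|\beta''\|_\infty\big).\tag{5.1}$$

**Proposition 2.** *There exist $\mu,\bar\delta>0$ such that, if $\|u-1\|_{C^1}+[\beta]\le\bar\delta$, then $L\asymp\|X\|_{\mathcal H}^2$ and*
$$
\begin{aligned}
L'\le{}&-c\mathcal D+\big(\tfrac12u'-\beta\big)\|\phi_t\|^2+\big(\tfrac12(ua)'+\beta a\big)\|\phi_x\|^2\\
&+\langle f,u\phi_t-\beta Q\phi\rangle+C\mathcal F.
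\end{aligned}\tag{5.2}
$$

*Proof.* Fix $\mu$ with $\mu C_0\le1/2$ and $\mu|M|\le E/4$. For small $\bar\delta$, the equivalence follows from (4.2).

We have $Y=\frac12\|\eta\|_g^2-\langle\psi_x,\xi_x\rangle+\frac12g_0\|\psi_x\|^2$. Using $\langle\phi_x,\psi\rangle=-\langle\phi,\psi_x\rangle$ and Lemma 4.1, we get
$$E-Y=\tfrac12\big(\|\phi_t\|^2+a\|\phi_x\|^2\big)+O(\mathcal D),\qquad Y'=-D_g-\langle\psi_x,\hat\xi_x\rangle=O(\mathcal D).$$
The derivative of $uE-(u-1)Y$ is $uE'+u'(E-Y)-(u-1)Y'$. By (3.1), this equals
$$\tfrac12u'\|\phi_t\|^2+\tfrac12(ua)'\|\phi_x\|^2-uD_g+u\langle f,\phi_t\rangle+u\langle h,\psi_t\rangle+O(\bar\delta\mathcal D).$$
The derivative of the last two terms of $L$ is
$$-\beta\big(\|\phi_t\|^2-W_1\big)+\beta a\big(\|\phi_x\|^2-W_2\big)-\beta\langle Q\phi,\kappa\psi_x+f\rangle+\tfrac12\varepsilon^2\beta''W_2.$$
Here the terms containing $W_1$, $W_2$ or $\psi_x$ are $O(\bar\delta\mathcal D)$. Add $\mu M'$, apply Young's inequality to $\langle h,\psi_t\rangle$, and take $\bar\delta$ small compared with $\mu$. $\square$

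From now on, $w=(a_0/a)^{1/2}$. This weight satisfies $(wa)'=-w'a$.

### 5.2 Stability analysis

**Proof of Theorem 1.** By (2.2), (5.1) and the chain rule, $[\Theta(p)p']\le C\delta_0$ for each fixed function $\Theta$ that is smooth near $0$. For small $\delta_0$, Proposition 2 therefore applies to both choices of $u,\beta$ below.

*Step 1: uniform stability.* Take $u=w$ and $\beta=w'/2$. The coefficients of $\|\phi_t\|^2$ and $\|\phi_x\|^2$ in (5.2) vanish. Also, $|\langle f,u\phi_t-\beta Q\phi\rangle|\le C\|f\|_\varepsilon W^{1/2}$ for $f\in H_0^1$. Hence
$$\|X(t)\|_{\mathcal H}^2+\int_s^t\mathcal D\le C\|X(s)\|_{\mathcal H}^2+C\int_s^t\big(\|f\|_\varepsilon^2+\|h\|^2\big).\tag{5.3}$$
This bounds $U(t,s)$ and proves (2.3) for $X_0=0$. Duhamel's formula gives the $L^1$ version. By linearity, it remains to treat $f=h=0$.

*Step 2: the differentiated system.* Following the second-order energy method of [11, 10], consider $\tilde X=X'$, and mark its associated quantities with a tilde. By Proposition 1, its disturbances are $\tilde h=0$ and
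$$\tilde f=\gamma(\tilde\phi_t-\kappa\psi_x),\qquad\gamma=a'/a.$$
Thus $\tilde{\mathcal F}\le C\delta_0^2(\tilde{\mathcal D}+\mathcal D)$.

Take $u=w^3$ and $\beta=\gamma u/4$. Then $\frac12u'-\beta=-\gamma u$ and $\frac12(ua)'+\beta a=0$. The terms containing $\|\tilde\phi_t\|^2$ in (5.2) cancel, and
$$\tilde L'\le-c\tilde{\mathcal D}+C\delta_0(\tilde{\mathcal D}+\mathcal D)-4\kappa\beta\langle\psi_x,\tilde\phi_t\rangle-\beta\gamma\langle Q\tilde\phi,\tilde\phi_t\rangle.$$
Set
$$L_1=\tilde L+4\kappa\beta\langle\psi_x,\tilde\phi\rangle+\tfrac12\beta\gamma\langle Q\tilde\phi,\tilde\phi\rangle.$$
Then $-C\|X\|_{\mathcal H}^2\le L_1\le C(\|\tilde X\|_{\mathcal H}^2+\|X\|_{\mathcal H}^2)$. Differentiating the two added terms cancels the last two terms in the bound for $\tilde L'$ and leaves
$$4\kappa\beta\langle\tilde\psi_x,\tilde\phi\rangle+4\kappa\beta'\langle\psi_x,\tilde\phi\rangle+\tfrac12\varepsilon^2(\beta\gamma)'\tilde W_2\le C\delta_0\tilde{\mathcal D}+C|\beta'|(\mathcal D\tilde{\mathcal D})^{1/2}.$$
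So $L_1'\le-c\tilde{\mathcal D}+C(1+\beta'^2)\mathcal D$. Since $\varepsilon^2(1+\beta'^2)\le C$, estimate (5.3) yields
$$\varepsilon^2\int_0^\infty\tilde{\mathcal D}\le C\big(\|X_0\|_{\mathcal H}^2+\varepsilon^2\|\mathcal A(0)X_0\|_{\mathcal H}^2\big).\tag{5.4}$$

*Step 3: decay.* From $I=R+\varepsilon^2AR$ and $aA\phi=\kappa\psi_x-\tilde\phi_t$, we obtain
$$\|\phi_t\|^2=W_1+\varepsilon^2\tilde W_2,\qquad \|\phi_x\|^2\le W_2+C\varepsilon^2\big(\tilde W_1+\|\psi_x\|^2\big).$$
Therefore $\|X\|_{\mathcal H}^2\le C(\mathcal D+\varepsilon^2\tilde{\mathcal D}+Y)$. By Fubini's theorem and Remark 2.1,
$$\int_0^\infty Y\le\tfrac12g_0\int_0^\infty\|\psi_x\|^2+G_0m_0^2.$$
Uniform stability, (5.3) and (5.4) now give
$$
\begin{aligned}
(1+t)\|X(t)\|_{\mathcal H}^2&\le C\|X_0\|_{\mathcal H}^2+C\int_0^t\|X\|_{\mathcal H}^2\\
&\le C\big(\|X_0\|_{\mathcal H}^2+m_0^2+\varepsilon^2\|\mathcal A(0)X_0\|_{\mathcal H}^2\big).
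\end{aligned}
$$
This proves (2.3). States with smooth, compactly supported components are dense in $\mathcal H$, belong to $D(\mathcal A)$, and have $m_0<\infty$. Since $U$ is bounded, $U(t,0)X_0\to0$ for every $X_0$. $\square$

**Proof of the upper bound in Theorem 3.** We use a mollification, in the spirit of [2]. Let $\|p\|_{C^\alpha}\le\delta$ and $\varepsilon=|a_0-1|+\delta$. Choose $\varrho\in C_c^\infty(0,1)$ with $\int\varrho=1$ and $\int s\varrho(s)\,ds=0$, and put
$$u=w,\qquad\beta(t)=\tfrac12\int_0^1\varrho(s)w'(t+\tau s)\,ds.$$
Since $\|w'\|_{C^{\alpha-1}}\le C\delta$, Taylor's formula gives
$$\|\beta\|_\infty\le C\delta,\qquad\|\beta-\tfrac12w'\|_\infty\le C\delta\tau^{\alpha-1},\qquad\|\beta''\|_\infty\le C\delta\tau^{\alpha-3}.$$
Take $\tau=(N\varepsilon^2\delta)^{1/(3-\alpha)}$. By (5.1), $[\beta]\le C(\delta+N^{-1})$, so Proposition 2 applies for a large fixed $N$ and small $\delta$. For $f=h=0$, it gives $L'\le C\delta\tau^{\alpha-1}L$. Hence $\lambda(p)\le C(\delta\varepsilon^{\alpha-1})^{2/(3-\alpha)}$. $\square$

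## 6 Instability assessment

### 6.1 Construction of the indefinite functional

Let $f=h=0$, let $p$ be given by (2.5), and use Sections 4 and 5.1 with $\varepsilon=\varepsilon_1$. Put $\ell=(|\chi|\nu)^{-1}$. In this subsection we assume only that $|p_0|\le r_*$, $\ell\le r_*$ and $0\le r\le r_*$. These conditions hold in Theorem 2. The constants below do not depend on $r_*$ once it is small. We have
$$\nu^{-1}\le C\ell,\qquad\omega=\sqrt{a_1}\,\nu+O(\ell),\qquad|a-a_1|\le Cr/\nu,\qquad|a'|\le Cr.\tag{6.1}$$
For $j\ge1$, define
$$\phi_j=\langle\phi,\sin j\pi x\rangle,\qquad\omega_j=\sqrt{a_1}\,j\pi,\qquad z_j=\phi_j'+i\omega_j\phi_j.$$
The first lemma isolates the resonant amplitude.

**Lemma 6.1.** *There is a complex-valued quantity $Z=e^{-i\omega t}z_n+O(\ell\|X\|_{\mathcal H})$ such that*
$$Z'=r\bar Z+O\big((r^2+\ell^2)\|X\|_{\mathcal H}+\ell\mathcal D^{1/2}\big).\tag{6.2}$$

*Proof.* Define
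$$
\begin{aligned}
\Gamma&=(1-x)\cos\omega x+(-1)^nx\cos\omega(1-x),\\
\Sigma&=(1-x)\sin\omega x-(-1)^nx\sin\omega(1-x),\\
\zeta_1&=\sin\nu x+\frac{\kappa^2}{\chi^2\nu\omega}\Sigma,\qquad\zeta_2=\frac\kappa{\chi\nu}(\cos\nu x-\Gamma).
\end{aligned}
$$
Both $\zeta_1$ and $\zeta_2$ vanish at $x=0,1$. By the choice of $\omega$, their residuals are
$$
\begin{aligned}
d_1&:=\omega^2\zeta_1+a_1\zeta_1''+\kappa\zeta_2'\\
&=\frac{a_1\kappa^2}{\chi^2\nu\omega}(\Sigma''+\omega^2\Sigma)-\frac{\kappa^2}{\chi\nu}(\Gamma'+\omega\Sigma),\\
d_2&:=\omega^2\zeta_2+\zeta_2''-k\zeta_2-\kappa\zeta_1'\\
&=\frac{\kappa^3}{\chi^2\nu}\Big(\cos\nu x-\frac{\Sigma'}\omega\Big)-\frac\kappa{\chi\nu}(\Gamma''+\omega^2\Gamma)-k\zeta_2.
\end{aligned}
$$
The functions $\Sigma''+\omega^2\Sigma$ and $\Gamma''+\omega^2\Gamma$ are sinusoids of frequency $\omega$ and amplitude $O(\omega)$, so their $H^{-1}$ norms are $O(1)$. The functions $\Gamma'+\omega\Sigma$, $\Gamma$, $\Sigma$, $\Sigma'/\omega$ and $\cos\nu x$ have primitives of size $O(\nu^{-1})$. Consequently,
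$$\|d_1\|_{H^{-1}}\le C\ell^2,\qquad\|d_2\|_{H^{-1}}\le C\ell.$$

Let $y=\langle\phi,\zeta_1\rangle+\langle\psi,\zeta_2\rangle$. Equation (2.1) gives
$$y''+\omega^2y=(a_1-a)\langle\phi_x,\zeta_1'\rangle+\langle\phi,d_1\rangle+\langle\psi,d_2\rangle+\langle\psi_x-\sigma,\zeta_2'\rangle.$$
To remove the last term, set
$$z=y'+i\omega y-i\omega^{-1}\langle\psi_x-\sigma,\zeta_2'\rangle.$$
The preceding $H^{-1}$ bounds and $\|\zeta_2'\|\le C\nu\ell$ show that $z=z_n+O(\ell\|X\|_{\mathcal H})$. Moreover, $(\psi_x-\sigma)_t=-\hat\xi_x$, and
$$\langle\phi_x,\zeta_1'\rangle=\nu^2\phi_n+O(\nu\ell^2\|X\|_{\mathcal H})=\frac{\nu^2}\omega\operatorname{Im}z+O(\nu\ell\|X\|_{\mathcal H}).$$
Writing $\mathcal E$ for any error of the size allowed in (6.2), we obtain
$$z'-i\omega z=4r\sin(2\omega t)\operatorname{Im}z+\mathcal E.$$
Hence $Z_0=e^{-i\omega t}z$ satisfies
$$Z_0'=r\bar Z_0-2ir\sin(2\omega t)Z_0-re^{-4i\omega t}\bar Z_0+\mathcal E.$$
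The substitution
$$Z=Z_0-\frac{ir}\omega\Big(\cos(2\omega t)Z_0-\tfrac14e^{-4i\omega t}\bar Z_0\Big)$$
cancels the two oscillating terms and gives (6.2). $\square$

The second lemma shows that, to first order in $r$, the load supplies energy only to this amplitude.

**Lemma 6.2.** *There is a functional $\hat L\asymp\|X\|_{\mathcal H}^2$ such that*
$$\hat L'\le-c\mathcal D+C_1r|Z|^2+C(r^2+\ell^2)\|X\|_{\mathcal H}^2.\tag{6.3}$$

*Proof.* We have $w'=rw_1\cos2\omega t+O(r^2)$, where $w_1=4a_0^{1/2}a_1^{-3/2}\omega^2\nu^{-2}=O(1)$. By Parseval's identity,
$$\|\phi_t\|^2-a_1\|\phi_x\|^2=2\sum_j\operatorname{Re}z_j^2.$$
Proposition 2 with $u=w$ and $\beta=0$ therefore gives
$$L'\le-c\mathcal D+rw_1\cos(2\omega t)\sum_j\operatorname{Re}z_j^2+Cr^2\|X\|_{\mathcal H}^2.$$
For $j\ne n$, let
$$b_j=\frac{e^{2i\omega t}}{4i(\omega_j+\omega)}+\frac{e^{-2i\omega t}}{4i(\omega_j-\omega)}.$$
Then $b_j'+2i\omega_jb_j=\cos2\omega t$. By (6.1), $|b_j|\le C/|j-n|$, and so $j|b_j|\le C\nu$. Since
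$$z_j'=i\omega_jz_j+(a_1-a)j^2\pi^2\phi_j+\kappa\langle\psi_x,\sin j\pi x\rangle,$$
it follows that
$$\Big(\sum_{j\ne n}b_jz_j^2\Big)'=\cos(2\omega t)\sum_{j\ne n}z_j^2+O\big(r\|X\|_{\mathcal H}^2+\|\psi_x\|\|X\|_{\mathcal H}\big).$$
All these series converge locally uniformly in $t$. Put
$$\hat L=L-rw_1\operatorname{Re}\sum_{j\ne n}b_jz_j^2.$$
Young's inequality and $|z_n|^2\le2|Z|^2+C\ell^2\|X\|_{\mathcal H}^2$ give (6.3). $\square$

**Remark 6.1.** Take $r=0$ and $X_0=X_n$. Proposition 2 gives $\|X\|_{\mathcal H}\le C$ and $\int_0^\infty\mathcal D\le C$. By (6.2), $|Z(t)-Z(0)|\le C(\ell^2t+\ell\sqrt t)$, so $\|X(t)\|_{\mathcal H}\ge c$ at $t=c\ell^{-2}$. On the other hand, $m_0=0$ and $\|X_n\|_{\mathcal H}+|\chi|\|\mathcal A(0)X_n\|_{\mathcal H}\le C/\ell$. Thus the first term of (2.3) is attained, up to a constant, at arbitrarily large times.

### 6.2 Instability analysis

**Proof of Theorem 2.** By density, assume $X_0\in D(\mathcal A)$. We use the Chetaev-type functional
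$$V=\operatorname{Re}Z^2-\vartheta\hat L.$$
Initially, $Z(0)=\frac12+O(r_*)$ and $\hat L(0)\le C$. Fix $\vartheta>0$, independently of $r_*$, such that $\vartheta C_1\le1$ and $\vartheta\hat L(0)\le1/8$. Then $V(0)\ge1/16$ for small $r_*$.

By (6.2) and (6.3),
$$V'\ge r|Z|^2+c\vartheta\mathcal D-C\ell\mathcal D^{1/2}\|X\|_{\mathcal H}-C(r^2+\ell^2)\|X\|_{\mathcal H}^2.$$
Young's inequality absorbs the mixed term, and (2.4) gives $r^2+\ell^2\le2r_*r$. Hence, for small $r_*$,
$$V'\ge r|Z|^2-Cr_*r\hat L\ge rV.$$
It follows that $C\|X(t)\|_{\mathcal H}^2\ge V(t)\ge e^{rt}/16$. $\square$

**Proof of the lower bound in Theorem 3.** Choose $p_0=\pm\delta/2$ so that $|\chi|=|a_0-1|+\delta/2$. The load (2.5) satisfies $\|p-p_0\|_{C^\alpha}\le C_2r\nu^{\alpha-1}$. Let $n$ be the least positive integer with
$$\nu^{3-\alpha}\ge\frac{2C_2}{r_*\chi^2\delta},$$
and put $r=\delta\nu^{1-\alpha}/(2C_2)$. For small $\delta$, condition (2.4) holds and $\|p\|_{C^\alpha}\le\delta$. Since $\nu\asymp(\chi^2\delta)^{-1/(3-\alpha)}$, Theorem 2 gives
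$$\lambda(p)\ge r/2\ge c\big(\delta|\chi|^{\alpha-1}\big)^{2/(3-\alpha)}.\qquad\square$$

For Theorem 4, we concatenate resonant loads, as in the counterexamples of [2, 4]. We must first show that the unstable states can still be reached after the earlier loads have acted.

**Lemma 6.3.** *Fix $T,d>0$. For every sufficiently large $n$, the following holds for all $p\in C^2[0,T]$ that satisfy Assumption 2, $|p''|\le1$ and $|a-1|\ge d$: there is $X_0\in\mathcal H$ with $\|U(T,0)X_0-X_n\|_{\mathcal H}\le r_*$.*

*Proof.* In this proof, constants may depend on $T$ and $d$. Let $y''+a\nu^2y=0$, $y(T)=0$, $y'(T)=1$. Gronwall's inequality gives $|y'|+\nu|y|\le C$ on $[0,T]$.

Put $y_1=\kappa y/(\nu(a-1))$ on $[0,T]$, and $y_1(t)=y_1(0)e^{\nu t}$ for $t<0$. On $[0,T]$,
$$y_1=O(\nu^{-2}),\qquad y_1'=O(\nu^{-1}),\qquad y_1''=-a\nu^2y_1+O(\nu^{-1}).$$
Dividing the last relation by $a$ and integrating by parts shows that $\int_{-\infty}^t\nu^2y_1=O(\nu^{-1})$ for $t\le T$. Another integration by parts gives
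$$\int_0^\infty g(s)\nu^2y_1(t-s)\,ds=O(\nu^{-1}).$$

For $\theta_0\in C_c^\infty(0,1)$, set $\phi=y\sin\nu x$ and $\psi=y_1\theta_0\cos\nu x$. The associated state $X$ is a strong solution of (2.1) on $[0,T]$, with
$$f=O(\nu^{-1}),\qquad h=\kappa\nu y(1-\theta_0)\cos\nu x+O(\nu^{-1})\quad\text{in }L^2,$$
and $X(T)=X_n+O(\nu^{-1})$ in $\mathcal H$. These error constants also depend on $\theta_0$. By Duhamel's formula,
$$\|U(T,0)X(0)-X_n\|_{\mathcal H}\le C\|1-\theta_0\|+C_{\theta_0}\nu^{-1}.$$
Choose $\theta_0$ first and then $n$. $\square$

**Proof of Theorem 4.** We may assume that $\alpha\ge2$ and that $\delta$ is small. Let $p_j=\pm c\delta2^{-j}$, with the sign chosen so that $\pm(a_0-1)\ge0$. Start with $T_1=1$ and $p=p_1$ on $[0,1]$.

Suppose that $p$ has been defined on $[0,T_j]$, has no zero there, and equals $p_j$ near $T_j$. Put $T=T_j+1$ and continue the load by
$$p(t)=p_j-\varpi(t)\frac{4r\omega}{\nu^2}\sin2\omega(t-T).$$
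Here $\varpi$ rises from $0$ to $1$ on $[T_j,T]$ with a fixed smooth profile. The parameters are those of Theorem 2 for $p_0=p_j$, with $r=\ell^2/r_*$.

As $n\to\infty$, the oscillating term tends to zero in $C^\alpha$. This remains true, uniformly, if it is switched off at any later time by the reversed profile. Choose $n$ so large that its norm is at most $|p_j|/2$ and that Lemma 6.3 applies on $[0,T]$.

By Theorem 2, some solution grows exponentially for as long as $\varpi=1$. Keep $\varpi=1$ until a time $T'$ with $\|U(T',0)\|\ge j$. Switch the oscillation off during $[T',T'+1]$, pass from $p_j$ to $p_{j+1}$ with a fixed smooth monotone profile during $[T'+1,T'+2]$, and hold that value until $T_{j+1}=T'+3$.

The resulting load satisfies $\|p(T_j+\cdot)\|_{C^\alpha}\le C|p_j|$, and $\|p\|_{C^\alpha}\le\delta$ if $c$ is small. Since $\sup_t\|U(t,0)\|=\infty$, the Banach–Steinhaus theorem completes the proof. $\square$

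## 7 Conclusion

For $\alpha\ge1$, the clamped Timoshenko beam with infinite history memory remains stable under all sufficiently small axial loads in $C^\alpha$ if and only if $\alpha\ge3$. Equal wave speeds reduce the worst growth rate for $1<\alpha<3$, but they do not change the threshold. A constant load detunes the two waves, and a much smaller oscillation then drives a high shear mode faster than the memory can damp it.

Our results concern small loads and bounded relaxation functions. Natural next questions are the threshold for relaxation functions that are singular at the origin, and the threshold near a background load that repeatedly crosses the equal-speed value.
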